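\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Reg{\mathrm{Reg}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cA{\mathcal{A}}
\def\ip#1#2{\langle #1,#2\rangle}

\title{An Efficiency Bound for the Poisson Compound Decision Problem with Bounded Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate $n$ Poisson means under squared loss, and judge a procedure by its regret, the excess of its total risk over that of the Bayes rule. The means may be random or fixed. They are bounded, and their distribution $G$, which may change with $n$, has expectation bounded away from zero. We attach to $G$ an effective dimension $d$. Whenever $d\to\infty$, the local minimax regret at $G$ is asymptotic to $\sum_{y<d}(y+1)E(\Lambda|Y=y)$. The nonparametric maximum likelihood estimator, confined to any fixed interval that contains the range of the means, attains this bound, constant included. Robbins' estimator pays the same sum with $d$ replaced by $K=\log n/\log\log n$, which gives its exact efficiency for sparse and for discrete priors. The unconfined maximum likelihood estimator has regret of exact order $d^2+K^{3/2}$, and it attains the bound when $d/K^{3/4}\to\infty$.
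\end{abstract}

\section{Introduction}

We observe independent counts $Y_i\sim Po(\Lambda_i)$, $i=1,\dots,n$, and estimate their means under squared loss. In the \emph{empirical Bayes} formulation the $\Lambda_i$ are i.i.d.\ with an unknown distribution $G$. In the \emph{compound} formulation they are fixed, and $G$ denotes their empirical distribution. In either case put
\[
p_G(y)=\int \frac{e^{-\lambda}\lambda^y}{y!}\,dG(\lambda),\qquad
\delta_G(y)=\frac{(y+1)p_G(y+1)}{p_G(y)} .
\]
Then $\delta_G$ is the Bayes rule for $G$. With $B(G)$ its Bayes risk, the regret of a procedure is
\[
\Reg(\hat\lambda)=E\sum_{i=1}^n(\hat\lambda_i-\Lambda_i)^2-nB(G).
\]

There are two classical ways to estimate $\delta_G$. Robbins (1956) replaces $p_G$ by the observed frequencies. The nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz (1956) replaces $G$ by a maximizer of $\prod_i p_G(Y_i)$.

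Write $K=\log n/\log\log n$. Brown, Greenshtein and Ritov (2013) proved, for a Poisson sample size, that Robbins' regret is of order $K^2$ along every sequence of bounded priors that does not collapse to zero. They suggested that sparse or discrete priors are the only ones for which this can be improved, and that the NPMLE does well at just those priors. They left the question open.

Later work has mostly concerned the worst case. Polyanskiy and Wu (2021) showed that $K^2$ is the minimax order over priors on an interval. Jana, Polyanskiy and Wu (2022) obtained this order for the NPMLE confined to the known interval; without that constraint their bounds are larger by a logarithmic factor. For other procedures see Jana, Polyanskiy, Teh and Wu (2023) and Cannella, Teh, Han and Polyanskiy (2026). The preprint arXiv:2612.48985 gives an $O(K^2)$ bound for Robbins' estimator with fixed means, and Shen and Wu (2022) treat heavy tails.

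The closest results for an individual prior lie at two extremes. Lambert and Tierney (1984) showed that, for certain priors with infinite support, the fitted probability of a fixed count behaves like its observed frequency. Zhang and Volgushev (2026) obtained parametric rates for the NPMLE at finitely supported priors, in models with a fixed bounded parameter set. These results do not say what regret is attainable at a given $G$, or which procedure attains it. That is our subject.

Fix $h\ge1$ and $0<a<h$, and let $\cG$ be the class of distributions on $[0,h]$ with mean at least $a$. This is essentially the setting of Theorem~1 of Brown, Greenshtein and Ritov. As there, $G\in\cG$ may depend on $n$. Let
\[
s_k=\min\Bigl\{\int P(\lambda)^2e^{-\lambda}\,dG(\lambda):\ P\text{ a monic polynomial of degree }k\Bigr\}.
\]
This measures how far $G$ is from having only $k$ atoms. Define
\begin{equation}\label{def}
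d=d_n(G)=2\min\{k\ge1:\ ns_k^2\le(2k)!\},\qquad
\rho=\rho_n(G)=\sum_{y<d}(y+1)\delta_G(y).
\end{equation}
The number $\rho$ is of order $d^2$. We prove the following, in both formulations.
\begin{itemize}
\item If $d\to\infty$, the local minimax regret at $G$ is $(1+o(1))\rho$. The NPMLE over $[0,H]$ attains it, for any fixed $H\ge h$.
\item The unconfined NPMLE has regret of exact order $d^2+K^{3/2}$. Its regret is $(1+o(1))\rho$ when $d/K^{3/4}\to\infty$.
\item Robbins' regret is $(1+o(1))\sum_{y<K}(y+1)\delta_G(y)$.
\end{itemize}

\noindent{\bf Example 1:} Suppose that a mean equals $\lambda_0>0$ with probability $1-n^{-\gamma}$, and otherwise is drawn from a fixed density on $[0,h]$. For every $\gamma>0$, Robbins' regret is asymptotic to $\lambda_0K^2/2$. For $\gamma<1/2$ the efficiency bound is $(1-2\gamma)^2$ times this, and the NPMLE attains it, confined or not. For $\gamma\ge1/2$ the confined NPMLE has bounded regret, while the unconfined one has regret of order $K^{3/2}$.

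\medskip
The reason for the bound is that, near $G$, the probabilities of counts somewhat below $d$ are free parameters. Nothing improves on the observed frequencies there. The probabilities of counts somewhat above $d$ are determined by the earlier ones, to an accuracy far better than their sampling error.

Section~2 proves these two facts. Section~3 treats the NPMLE and Section~4 the lower bound. Section~5 computes the efficiency of Robbins' estimator and verifies the examples.

\section{The effective dimension}

Positive constants $c,C$ depend only on $a,h$ and may change from line to line. We take $n$ larger than a threshold that depends only on $a,h$. Put
\[
d\mu=e^{-\lambda}dG,\quad m_y=\int\lambda^yd\mu,\quad q_y=np_G(y)=\frac{nm_y}{y!},\quad
\delta=\delta_G,\quad \beta_y=\sqrt{(y+1)\delta(y)}.
\]
The function $\delta(y)=m_{y+1}/m_y$ is nondecreasing and lies in $[ae^{-h},h]$. Hence
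\[
c^{y+1}\le m_y\le h^y,\qquad \frac{q_{y+1}}{q_y}=\frac{\delta(y)}{y+1},\qquad
\beta_y^2\asymp y+1,\qquad \rho=\sum_{y<d}\beta_y^2 .
\]
Changing $m_y$ by $\sigma_y=\sqrt{y!m_y/n}$ changes $q_y$ by $\sqrt{q_y}$.

Let $T=\max\{y:q_y\ge1\}$ and $T'=T-20$. Then $T\sim K$ uniformly over $\cG$. The inequality $y!/j!\ge(y/e)^{y-j}$ gives
\begin{equation}\label{q}
(cK)^j\le q_{T-j}\le(CK)^{j+1}\quad(0\le j\le T),\qquad q_{T+1+j}\le(C/K)^j\quad(j\ge0).
\end{equation}
Let $\Delta=\lceil C_1d/\log d\rceil$ and $\ell=d-\Delta$. By the same inequality, for any $C_0$ we can choose $C_1$ so that
\begin{equation}\label{gap}
C_0^y\sqrt{j!/y!}\le1\quad\text{if } j\le d,\ y\ge d+\Delta,\quad\text{or if } 0\le j\le\ell,\ y\ge d-2 .
\end{equation}
We fix $C_0$ large enough for the finitely many uses of (\ref{gap}) below.

If $\ell<0$, then $d$ is bounded. If $\ell\ge0$, the definition of $d$ gives $(d-2)!<ns_{d/2-1}^2\le nh^{2d}$, so that
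\begin{equation}\label{big}
q_j\ge c^d(d-2)!/j!\ge4^d,\qquad j\le\ell .
\end{equation}
Together with (\ref{q}), this shows that $\ell\le T'$ and $d\le(1+o(1))K$.

For a polynomial $P$, let $|P|$ be the sum of the absolute values of its coefficients. The minimizer that defines $s_k$ can be taken with all its zeros in $[0,h]$, and $s_{k+1}\le h^2s_k$.

\subsection{The large counts}

The first lemma extrapolates moments. Its tool, interpolation at double nodes, is classical. See Karlin and Studden (1966), and Wu and Yang (2020) for its use with finite mixtures.

\begin{lemma}\label{rigid}
Let $\nu$ be a measure on $[0,\infty)$ whose moments of orders $0,\dots,2k$ are within $\epsilon$ of those of $\mu$. Let $P$ be monic of degree $k\ge1$ with zeros in $[0,h]$. Then for $y\ge2k$,
\[
\Bigl|\int_{[0,2h]}\lambda^yd\nu-m_y\Bigr|\le C^y\epsilon+2\Gamma\int P^2d\mu,\qquad \Gamma=\frac{(2h)^y}{P(2h)^2}\le(2h)^y .
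\]
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_{2k}$ be the zeros of $P^2$. Newton's formula gives $\lambda^y=I(\lambda)+P(\lambda)^2J(\lambda)$, where $J$ has nonnegative coefficients and
\[
I(\lambda)=\sum_{i<2k}b_i\prod_{l\le i}(\lambda-t_l),\qquad 0\le b_i\le\binom yi h^{y-i}.
\]
Thus $|I|\le(1+2h)^y$. The function $J$ is nonnegative and nondecreasing on $[0,\infty)$. The function $I/P^2$ is nonnegative and nonincreasing on $(h,\infty)$. Their sum at $2h$ is $\Gamma$. Hence $\lambda^y1_{[0,2h]}(\lambda)$ differs from $I(\lambda)$ by at most $\Gamma P(\lambda)^2$ for every $\lambda\ge0$. Integrate against $\nu$ and $\mu$, and use $\int P^2d\nu\le\int P^2d\mu+(1+h)^{2k}\epsilon$.
\end{proof}

\subsection{The small counts}

We use three classical facts (Szeg\H{o} 1975; Karlin and Studden 1966).
\begin{itemize}
\item A polynomial of degree $2k-1$ that is nonnegative on $[0,h]$ equals $\lambda R_1^2+(h-\lambda)R_2^2$ with $\deg R_i<k$.
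\item A linear functional on polynomials of degree below $2k$, nonnegative on those that are nonnegative on $[0,h]$, is integration against a measure on $[0,h]$.
\item By Gauss quadrature, this measure can be taken with at most $k$ atoms.
\end{itemize}

\begin{lemma}\label{free}
Suppose $\ell\ge0$. There are measures $\mu_z\ge\mu/2$ on $[0,h]$, affine in $z=(z_0,\dots,z_\ell)\in[-2^d,2^d]^{\ell+1}$, with moments $m_y+\sigma_yx^z_y$, where
\[
x^z_y=z_y\quad(y\le\ell),\qquad |x^z_y|\le4^{-y}\quad(y>\ell).
\]
\end{lemma}

\begin{proof}
Let $k=d/2-1$, so that $ns_k^2>(d-2)!$. Let $P_0,\dots,P_k$ be the monic orthogonal polynomials of $\mu$. They satisfy $|P_j|\le(1+h)^j$ and $\int P_j^2d\mu=s_j\ge h^{-2k}s_k$. Expanding in this basis gives $\int R^2d\mu\ge c^ks_k|R|^2$ whenever $\deg R\le k$.

If $P=\lambda R_1^2+(h-\lambda)R_2^2$, then $hP\ge(\lambda R_1)^2+((h-\lambda)R_2)^2$ on $[0,h]$. Also $|R_2|\le k|(h-\lambda)R_2|$ when $\deg R_2<k$. So, with $\tau=c^ks_k$ for a small enough $c$,
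\[
\int R^2d\mu\ge2\tau|R|^2,\qquad \int P\,d\mu\ge2\tau|P|
\]
for all $R$ of degree at most $k$ and all $P$ of degree below $2k$ that are nonnegative on $[0,h]$.

It follows that for each $j<2k$ there are measures $\mu_j^\pm$ on $[0,h]$, with at most $k$ atoms, whose moments of order $y<2k$ are $m_y\pm\tau1(y=j)$. To control their higher moments, let $P^*$ be monic of degree $k$ and vanish at the atoms of $\mu_j^\pm$. Put $R=P_k-P^*$, so that $\int RP_k\,d\mu=0$. Then
\[
\tau|R|^2\le\int R^2d\mu_j^\pm=\int P_k^2\,d\mu_j^\pm=\int RP_k\,d\mu_j^\pm\le\tau|R|\,|P_k| .
\]
Hence $\int P_k^2d\mu_j^\pm\le\tau|P_k|^2$, and the moments of order $2k$ of $\mu_j^\pm$ and $\mu$ differ by at most $C^k\tau$. By Lemma~\ref{rigid}, those of order $y\ge2k$ differ by at most $C^y\tau$.

Now define
\[
\mu_z=\mu+\sum_{j\le\ell}\sum_\pm\frac{\sigma_j}{2\tau}(2^d\pm z_j)(\mu_j^\pm-\mu).
\]
The weights sum to at most $C^d\sqrt{\ell!/(d-2)!}\le1/2$, by (\ref{gap}). We have $x_y^z=z_y$ for $y\le\ell$, and $x^z_y=0$ for $\ell<y<d-2$. For larger $y$, $|x_y^z|\le C^y\sqrt{\ell!/y!}\le4^{-y}$.
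\end{proof}

We write $q^z_y=q_y+\sqrt{q_y}\,x^z_y$. When $\ell<0$ we put $\mu_z=\mu$ and $x^z=0$.

\section{The nonparametric MLE}

Let $h\le H\le\infty$, where $H$ may depend on $n$. Let $\hat G$ maximize the likelihood over all distributions on $[0,H]$, and estimate $\Lambda_i$ by $\hat\delta(Y_i)$, where $\hat\delta=\delta_{\hat G}$. The choice $H=\infty$ is the usual, unconfined NPMLE.

\begin{theorem}\label{mle}
Let $G\in\cG$ and $L=\min(H,\sqrt K)$. In both formulations,
\[
|\Reg(\hat\delta)-\rho|\le C\Bigl(\frac{d^2}{\sqrt{\log d}}+dL^{3/2}+L^3\Bigr),
\qquad \Reg(\hat\delta)\ge c(d^2+L^3)-C .
\]
\end{theorem}

The proof takes seven steps. Let $N_y=\#\{i:Y_i=y\}$, $M=\max_iY_i$ and $\hat q_y=np_{\hat G}(y)$. Put
\[
Z_y=\frac{N_y-q_y}{\sqrt{q_y}},\quad x_y=\frac{\hat q_y-q_y}{\sqrt{q_y}},\quad r_y=\frac{N_y}{\hat q_y}-1,\quad
\cL_y=N_y(\hat\delta(y)-\delta(y))^2,
\]
with $r_y=-1$ and $\cL_y=0$ when $N_y=0$. Errors will be measured against $\cE=d\Delta+L^3$.

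The $Y_i$ are independent and $P(Y_i=y)\le h^y/y!$. Hence $EZ_y^2\ge1-h^y/y!$, and $E(\sum v_yZ_y)^2\le\sum v_y^2$ for every $v$. By Bernstein's inequality the $Z_y$, $y\le T$, have uniformly exponential tails.

The measure $\hat G$ has finitely many atoms, all in $[0,M]$. Differentiating the likelihood towards a point mass gives the usual conditions (Simar 1976):
\begin{equation}\label{kkt}
F(\theta)=\sum_{y\ge0}r_y\frac{\theta^y}{y!}\le0\quad\text{on }[0,H],\qquad F=0\quad\text{at the atoms of }\hat G .
\end{equation}
We shall also use the elementary inequality
\begin{equation}\label{elem}
(N/s-1)(s-t)\le(\sqrt N-\sqrt t)^2,\qquad s>0,\quad N,t\ge0 .
\end{equation}

\subsection{Step 1: a typical sample}

Let $S=\log^2K$ and $N_*=\sum_{y>T}N_y$. Let $\Omega$ be the event that
\[
|Z_y|\le S\ \text{ for all }y\le T,\qquad N_*\le S,\qquad M\le T+12 .
\]
By (\ref{q}) and Bernstein's inequality, $P(\Omega^c)\le K^{-10}$.

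Put $Q=\sum_yN_y\log(N_y/q_y)$ and $u_y=\sqrt{\hat q_y}-\sqrt{q_y}$. The likelihood of $\hat G$ is at least that of $G$, and Kullback--Leibler divergence dominates squared Hellinger distance. So $\sum(\sqrt{N_y}-\sqrt{\hat q_y})^2\le Q$ and $\sum u_y^2\le4Q$. Now
\[
\sqrt{\hat q_y}\Bigl(\sqrt{\hat\delta(y)}-\sqrt{\delta(y)}\Bigr)=\sqrt{y+1}\,u_{y+1}-\sqrt{\delta(y)}\,u_y .
\]
Since $\hat\delta\le M$ and $N_y\le2\hat q_y+2(\sqrt{N_y}-\sqrt{\hat q_y})^2$, we get $\sum\cL_y\le C(M+1)^2Q$. Furthermore,
\[
Q\le\sum_{y\le T}Z_y^2+N_*^2+CM^2N_*+C ,
\]
and $M/K$ and $N_*$ have bounded moments of every order. Thus $E(\sum\cL_y)^2\le CK^8$, and
\begin{equation}\label{bad}
E\,1_{\Omega^c}\sum_y\cL_y\le C/K .
\end{equation}

Until Step 7 we work on $\Omega$, and write $E'X=E(X1_\Omega)$. Norms and inner products of sequences run over $0\le y\le T'$. A subscript restricts this range further.

On $\Omega$ we have $Q\le CKS^2$, while $q_y\ge cK^{20}$ for $y\le T'$. Hence
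\begin{equation}\label{lin}
|x_y|\le K,\qquad \sqrt{q_y}\,r_y=Z_y-x_y+O(K^{-8}),\qquad y\le T',
\end{equation}
and
\begin{equation}\label{loss}
\cL_y=(1+O(K^{-9}))\,(\beta_yx_{y+1}-\delta(y)x_y)^2,\qquad y<T'.
\end{equation}
Finally, $V=1+\sum_{y\ge T'}(\sqrt{N_y}-\sqrt{q_y})^2$ satisfies $EV\le C$, by (\ref{q}).

\subsection{Step 2: the fit at large counts}

Let $f_y$ be the part of $\hat q_y$ that comes from atoms above $2h$, and let $\xi_y=f_y/\sqrt{q_y}$. An atom at $\theta$ contributes to $\xi$ a sequence $v$ with
\begin{equation}\label{ratio}
v_{y+1}/v_y=\theta/\beta_y .
\end{equation}
We show that at large counts the error of the fit is essentially $f$.

Take $z_j=Z_j1(|Z_j|\le2^d)$ in Lemma~\ref{free}. Put $w=x-x^z$ and $D=\min(d+\Delta,T')$. Suppose $D<T'$. The moments of $e^{-\lambda}d\hat G$ up to order $d$ are within $C^d(1+\|w\|)\sqrt{d!/n}$ of those of $\mu$, and $s_{d/2}\le\sqrt{d!/n}$. Lemma~\ref{rigid} and (\ref{gap}) give
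\begin{equation}\label{R1}
|x_y-\xi_y|+|w_y-\xi_y|\le C4^{-y}(1+\|w\|),\qquad D<y\le T'.
\end{equation}

Near $T$ a similar statement holds whatever the value of $d$:
\begin{equation}\label{R2}
|\hat q_y-q_y-f_y|\le e^{-cK}\min(1,q_y),\qquad |y-T|\le\sqrt K .
\end{equation}
To prove it, let $a'=ae^{-h}/2$, and apply Lemma~\ref{rigid} with $P=(\lambda-a')^k$ and $k=\lfloor(1-\eta)T/2\rfloor$. Splitting the integral at $a'$, and using $m_{2k}\ge(2a')^{2k}m_0$, we find
\[
\int P^2d\mu\le2(1-a'/h)^{2k}m_{2k},\qquad \Gamma=(2h)^{y-2k}\bigl(1-a'/(2h)\bigr)^{-2k}.
\]
The product is at most $2e^{-ck}C^{y-2k}m_y$, with constants that do not depend on $\eta$. For a small fixed $\eta$ this is at most $e^{-cK}m_y$. By (\ref{lin}) we may take $\epsilon=n^{-\eta/2+o(1)}$, so the term $C^y\epsilon$ is smaller still. Since $q_y\le e^{o(K)}$ in this range, (\ref{R2}) follows.

Write $q_y'=q_y-e^{-cK}\min(1,q_y)$. If $g$ is the part of $f$ due to any set of atoms, then (\ref{kkt}), (\ref{elem}) and (\ref{R2}) give
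\begin{equation}\label{part}
\sum_{y\ge0}r_yg_y=0,\qquad
r_yg_y\le\Bigl(\frac{N_y}{q_y'+g_y}-1\Bigr)g_y\le\bigl(\sqrt{N_y}-\sqrt{q_y'}\bigr)^2\quad(|y-T|\le\sqrt K).
\end{equation}
In particular $\sum_{y>T'}r_yg_y\le CV$.

\subsection{Step 3: the noise that far atoms can fit}

In this step sequences are restricted to $D<y\le T'$. Let $v_\theta$ be the positive unit vector that satisfies (\ref{ratio}). Let $W$ be the supremum of $\ip Zv_+/\|v\|$ over positive mixtures $v$ of the $v_\theta$, $2h<\theta\le H$. Put $W=0$ if there are none. We claim that
\begin{equation}\label{W}
EW^2\le CL .
\end{equation}

First, the curve $\theta\mapsto v_\theta$ has length at most $CL$. Put $\theta=e^s$, and let $\psi(s)$ be the mean of the probability distribution $v_\theta^2$. The speed of the curve is the standard deviation of this distribution, which is $\sqrt{\psi'(s)/2}$. By (\ref{ratio}), $\psi(s)-(D+1)\le C\theta^2$, and $T'-\psi(s)\le CK/\theta^2$ when $\theta^2\ge2hT$. So the length over $[s,s+1]$ is at most $Ce^s$, and it is at most $C\sqrt Ke^{-s}$ when $e^{2s}\ge2hT$. Summing gives the bound $CL$.

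Cut the curve into at most $CL$ arcs $I_i$ of length at most one. Two vectors on one arc have inner product at least $1/2$, and all inner products are nonnegative. For $v=\int v_\theta\,d\nu(\theta)$ this gives $\|v\|^2\ge\frac12\sum_i\nu(I_i)^2$. Therefore
\[
W^2\le2\sum_i\sup_{\theta\in I_i}\ip Z{v_\theta}^2 .
\]
Bound each supremum by the value at one point plus the integral of the absolute derivative along the arc. Its second moment is then at most $4$, which proves (\ref{W}).

\subsection{Step 4: counts below $T'$}

By (\ref{kkt}), $\sum_yr_y(\hat q_y-q_y^z)\ge0$. Use (\ref{lin}) for $y\le T'$ and (\ref{elem}) for $y>T'$ to obtain
\[
\|w\|^2\le\ip{Z-x^z}w+CV .
\]
By (\ref{R1}) and the definition of $W$, the inner product is at most
\[
C(1+\|w\|)\Bigl(\|Z-x^z\|_{\le D}+W+1+\sum_{y\le T'}4^{-y}|Z_y|\Bigr).
\]
Since $E\|Z-x^z\|^2_{\le D}\le C\Delta$, we conclude that
\begin{equation}\label{w0}
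E'\|w\|^2\le C(\Delta+L).
\end{equation}

The loss weights the count $y$ by about $y$, so we need the stronger bound
\begin{equation}\label{w1}
E'\sum_{y\le T'}(y+1)w_y^2\le C\cE .
\end{equation}
Note that $D\le Cd$ and $dL\le d^{3/2}+L^3\le C\cE$. So (\ref{w1}) follows from (\ref{w0}) if $2D\ge T'$.

Suppose $2D<T'$. Write $\xi=\xi'+\xi''$, where $\xi''$ comes from the atoms above $\max(2h,2\sqrt{2Dh})$. By (\ref{ratio}), $\xi'$ at least halves at each step beyond $Cd$, and $\xi''$ does so beyond $CH^2$. Hence
\[
\sum_{D<y\le T'}(y+1)\xi_y^2\le Cd\,\|\xi\|_{>D}^2+CL^2\|\xi''\|_{>D}^2 .
\]
In view of (\ref{R1}) and (\ref{w0}), it is enough to show that $E'\|\xi''\|^2_{>D}\le CL$.

The sequence $\xi''$ at least doubles at each step up to $2D$. Thus $\|\xi''\|_{\le D}\le C2^{-D}\|\xi''\|_{>D}$. For $y>D$ we have $x_y\ge\xi_y''-C4^{-y}(1+\|w\|)$. Apply (\ref{part}) to $g_y=\sqrt{q_y}\,\xi''_y$ and use (\ref{lin}):
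\[
\|\xi''\|_{>D}^2\le\|\xi''\|_{>D}\Bigl(W+C+C2^{-D}\bigl(\|w\|+\|Z\|_{\le D}\bigr)\Bigr)+CV .
\]
Now (\ref{W}) and (\ref{w0}) give $E'\|\xi''\|_{>D}^2\le CL$, and (\ref{w1}) is proved.

The bound (\ref{w1}) remains true with $x_y-Z_y1(y\le\ell)$ in place of $w_y$. Also
\[
E'\sum_{y<\ell}\beta_y^2Z_{y+1}^2=\rho+O(d\Delta),\qquad E'\|x\|^2\le C(d+L).
\]
Minkowski's inequality and (\ref{loss}) now yield
\begin{equation}\label{bulk}
\Bigl|\Bigl(E'\sum_{y<T'}\cL_y\Bigr)^{1/2}-\rho^{1/2}\Bigr|\le C\cE^{1/2}.
\end{equation}

\subsection{Step 5: the largest counts}

There are at most 33 values of $y$ with $T'\le y\le M$. They still need care, since a single observation estimated by its own value would cost $K^2$. We prove that
\begin{equation}\label{edge}
E'\sum_{y\ge T'}\cL_y\le C\cE .
\end{equation}
By (\ref{R2}), $\hat q_y(\hat\delta(y)-\delta(y))$ equals $(y+1)f_{y+1}-\delta(y)f_y$ up to a negligible error. Also $(y+1)f_{y+1}\ge2hf_y$ and $\hat q_y\ge q_y/2$. Therefore
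\[
\cL_y\le2N_y\bigl((y+1)f_{y+1}/\hat q_y\bigr)^2+1 .
\]
Write $f=f^\circ+g$, where $g$ comes from atoms above $C_2\sqrt K$ and $C_2$ is a large constant.

\smallskip
\emph{Atoms below $C_2\sqrt K$.} We have $(y+1)f^\circ_{y+1}\le CLf^\circ_y$. By (\ref{ratio}) and (\ref{R2}), $f_y^\circ\le C\sqrt{q_y}(|x_{T'}|+1)$. Since $N_y\le2q_y+2V$ and $f_y^\circ\le\hat q_y$, the contribution of $f^\circ$ is at most $CL^2(x_{T'}^2+V)$. Its expectation is at most $C\cE$, by (\ref{w1}).

\smallskip
\emph{Atoms above $C_2\sqrt K$.} These exist only if $L=\sqrt K$. Put $\Phi_y=N_y((y+1)g_{y+1}/\hat q_y)^2$. We must show that $E'\Phi_y\le CK^{3/2}$.

Consider the identity in (\ref{part}). The sequence $g_y/\sqrt{q_y}$ at least doubles at each step up to $T'$, where it is at most $2K$. So the terms with $y<T-S$ contribute $o(1)$. The terms with $y>M$ are nonpositive, and each of the others is at most $CS^2$. Hence, for $T'\le y\le T+13$, the middle expression in (\ref{part}) is at least $-CS^3$. This implies
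\[
g_y\le CS^3(1+\sqrt{q_y}).
\]
Three cases follow at once.
\begin{itemize}
\item For $T'\le y<T$ we get $\Phi_y\le CK^2S^6q_{y+1}/q_y\le CKS^6$.
\item We have $\Phi_T\le CK^2S^7/q_T$ and $P(M>T)\le Cq_T/K$. So $E'\Phi_T1(M>T)\le CKS^7$.
\item For $y>T$ we have $\Phi_y\le N_yM^2\le CSK^2$. Since $P(M>T+1)\le C/K$, we get $E'\Phi_y1(M>T+1)\le CKS$.
\end{itemize}
There remains $\Phi_M$ when $M\in\{T,T+1\}$.

\smallskip
\emph{The maximum.} Let $\theta>C_2\sqrt K$ be the largest atom. Put
\[
q=q_M,\quad t=\frac{\sqrt K}\theta,\quad \omega_j=\frac{\theta^jM!}{(M+j)!},\quad Z^*=1+\sum_{j=1}^M2^{-j}|Z_{M-j}| .
\]
By (\ref{ratio}), $\omega_{-j}/\sqrt{q_{M-j}}\le(Ct)^j/\sqrt q$. We claim that
\begin{equation}\label{res}
-C^j(Z^*+\xi_M)\le\sqrt{q_{M-j}}\;r_{M-j}\le C^jZ^*,\qquad 1\le j\le M .
\end{equation}
For $j>J=\lceil\log K\rceil$ this follows from (\ref{lin}). For $j\le J$, (\ref{R2}) places the middle term between $-2(|Z_{M-j}|+\xi_{M-j}+1)$ and $2(|Z_{M-j}|+1)$. The sequence $y!f_y$ is a moment sequence, hence log-convex. Interpolating between $M-J$ and $M$, and using $\xi_{M-J}\le2K$, gives
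\[
\xi_{M-j}\le C^j\xi_M^{1-j/J}\xi_{M-J}^{j/J}\le C^j(1+\xi_M).
\]
This proves (\ref{res}), with constants that do not depend on $C_2$.

By (\ref{kkt}), $F(\theta)=0$ and $F'(\theta)\ge0$, also when $\theta=H$. As $r_y=-1$ for $y>M$, these relations read
\[
r_M=\sum_{j\ge1}\omega_j-\sum_{j=1}^Mr_{M-j}\omega_{-j},\qquad
\sum_{j\ge1}j\omega_j\le-\sum_{j=1}^Mj\,r_{M-j}\omega_{-j}.
\]
Insert (\ref{res}). For large $C_2$ the resulting series converge geometrically, and $\omega_1=\theta/(M+1)$. We obtain
\begin{equation}\label{atom}
r_M\ge-\zeta,\quad\text{where }\ \zeta=\frac{CtZ^*}{\sqrt q},\qquad\text{and}\qquad \theta^2\le CK^{3/2}\,\frac{Z^*+\xi_M}{\sqrt q}.
\end{equation}
In every case $\Phi_M\le N_M\theta^2\min(1,4\xi_M^2/q)$.

If $\zeta>1/2$, then $\theta^2\le CKS^2/q$, and this case contributes at most $CKS^2$ to the expectation. If $\zeta\le1/2$, then $\hat q_M\le(1+2\zeta)N_M$, so $\xi_M\le2|Z_M|+CZ^*$. By (\ref{atom}),
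\[
\Phi_M\le\begin{cases}
CK^{3/2}(Z^*+|Z_T|)^4,& M=T,\\[2pt]
CK^{3/2}\bigl(Z^*+N_{T+1}/\sqrt{q_{T+1}}\bigr)^2,& M=T+1 .
\end{cases}
\]
Both have expectation $O(K^{3/2})$, since $EN_{T+1}^2\le2q_{T+1}$. This proves (\ref{edge}).

\subsection{Step 6: the cost of a wide interval}

We next show that
\begin{equation}\label{wide}
E'\sum_{y<T'}\cL_y\ge cL^3-Cd .
\end{equation}
We may assume that $L$ is large. Let $k=\lfloor cL\rfloor$, with $c$ so small that $2k^2\le T/2$ and $\beta_{2k^2}\le H$. For $k\le i\le2k$, let $v_i$ satisfy (\ref{ratio}) with $\theta=\beta_{ik}$, and normalize it so that $\|v_i\|=1$.

Since $\delta$ is nondecreasing, $\beta_y/\beta_{y'}\le\sqrt{(y+1)/(y'+1)}$ for $y\le y'$. So, beyond distance $k$ from $ik$, each further step away multiplies $v_i$ by at most $e^{-c/k}$. The norm of $v_i$ on the block $[i'k,(i'+1)k)$ is therefore at most $Ce^{-c|i-i'|}$. By the Cauchy--Schwarz inequality,
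\begin{equation}\label{bessel}
\sum_{i=k}^{2k}\ip x{v_i}^2\le Ck^{-2}\sum_{y\le T'}(y+1)x_y^2 .
\end{equation}

The same comparison gives $\sum_{y>T'}\sqrt{q_y}\,v_i(y)\le e^{-cK}$. As $r_y\ge-1$, the condition $F(\beta_{ik})\le0$ and (\ref{lin}) imply
\[
\ip x{v_i}\ge\ip Z{v_i}-1/K .
\]
The variable $\ip Z{v_i}$ is a sum of independent centered terms bounded by one. Its variance is at most one, and at least
\[
1-\Bigl(\sum_yv_i(y)\,C^{y+1}/\sqrt{y!}\Bigr)^2\ge\frac12 .
\]
Its fourth moment is bounded, so its positive part has mean at least $c$. Thus the left side of (\ref{bessel}) has expectation at least $ck$ on $\Omega$. Now (\ref{wide}) follows from (\ref{loss}) and $E'\|x\|^2\le C(d+L)$.

\subsection{Step 7: the regret}

Let $U_y=\sum_i1(Y_i=y)(\delta(y)-\Lambda_i)$. Then
\begin{equation}\label{dec}
\Reg(\hat\delta)=E\sum_y\cL_y+2E\sum_y(\hat\delta(y)-\delta(y))U_y .
\end{equation}
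By (\ref{bad}), (\ref{bulk}) and (\ref{edge}), the first term is $\rho+O(\sqrt{\rho\cE}+\cE)$. In particular it is at least $cd^2-CL^3$. Combining this with (\ref{wide}) shows that it is at least $c(d^2+L^3)-C$. In the empirical Bayes formulation the second term vanishes, and the theorem follows.

For fixed means we have $EU_y=0$, $EU_y^2\le h^2q_y$ and $|U_y|\le hN_y$. Splitting according to whether $N_y\ge q_y/2$ gives
\begin{equation}\label{U}
E\,\frac{U_y^2}{N_y}1(N_y>0)\le C\min(1,q_y).
\end{equation}
By (\ref{bad}) and the Cauchy--Schwarz inequality, the second term of (\ref{dec}) is at most $C+C\sum_y(E'\cL_y)^{1/2}$ in absolute value.

Let $D_1=\lceil C(d+L^2)\rceil$ with $C$ large. Either $D_1\ge T'$, or $\beta_y\ge2H$ for all $y\ge D_1$. In the latter case (\ref{ratio}), (\ref{R1}) and (\ref{w1}) give $E'\cL_y\le C2^{D_1-y}\cE$ for $D_1\le y<T'$. In both cases,
\[
\sum_y(E'\cL_y)^{1/2}\le C\sqrt{D_1(d^2+L^3)}\le C(d^2+L^3)^{5/6}.
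\]
This is absorbed in both assertions of Theorem~\ref{mle}. \qed

\section{The local minimax regret}

We now show that no procedure improves on $\rho$ throughout a small neighborhood of $G$. Let
\[
\mathcal N(G,b)=\Bigl\{G'\text{ on }[0,h]:\ n\sum_y\frac{(p_{G'}(y)-p_G(y))^2}{p_G(y)}\le b\,d_n(G)\Bigr\}.
\]
With about $d$ free parameters, bounded $b$ corresponds to ordinary sampling error. As in the parametric local minimax theorem, $b$ may grow arbitrarily slowly.

\begin{theorem}\label{lam}
Let $G=G_n\in\cG$ satisfy $d\to\infty$, and let $b\to\infty$ with $b\le d$. Then
\[
\inf_{\hat\lambda}\ \sup_{G'\in\mathcal N(G,b)}\Reg(\hat\lambda)=(1+o(1))\rho_n(G),
\]
where the infimum is over all estimators and the means are i.i.d.\ from $G'$. The same holds for fixed means, with the supremum over all vectors whose empirical distribution lies in $\mathcal N(G,b)$. In both cases the NPMLE over $[0,H]$ attains this value, for any fixed finite $H\ge h$.
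\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $G'\in\mathcal N(G,b)$. For large $n$ its mean is at least $a/2$. The moments of $e^{-\lambda}dG'$ differ from $m_y$ by at most $d\sigma_y$. Using the minimizer for $s_{d/2}(G)$, multiplied by a power of $\lambda$, we get $s_k(G')\le C^k\sqrt{d!/n}$ for $2k\ge d$. By (\ref{gap}), $d_n(G')\le d+\Delta+1$. By (\ref{big}), $\delta_{G'}(y)=(1+o(1))\delta(y)$ uniformly in $y<\ell$. Hence $\rho_n(G')\le(1+o(1))\rho$, and Theorem~\ref{mle} applies.

\smallskip
\emph{Lower bound for random means.} Choose $A\to\infty$ with $A^2=o(b)$. Let $z_0,\dots,z_\ell$ be independent, each with density $A^{-1}\cos^2(\pi t/(2A))$ on $[-A,A]$. This density has Fisher information $\pi^2/A^2$. Given $z$, draw the means from the distribution $G_z$ proportional to $e^\lambda d\mu_z$.

We have $np_{G_z}=q^z/\kappa$, where $\kappa=1+O(A\sqrt{d/n})$. It follows that $G_z\in\mathcal N(G,CA^2)$. By (\ref{big}), $q_y^z=(1+o(1))q_y$ uniformly in $y\le\ell$. The Bayes rule is
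\[
\delta_z(y)=(y+1)q^z_{y+1}/q^z_y .
\]
For $y<\ell$ it is affine in $z_{y+1}$, with slope $(1+o(1))\beta_y/\sqrt{q_y}$. As $z$ varies, it ranges over an interval of length at most $CA\beta_y/\sqrt{q_y}$. When $Y_i=y<\ell$, let $\tilde\lambda_i$ be the projection of $\hat\lambda_i$ on this interval. Put
\[
X=\sum_{i:Y_i<\ell}(\tilde\lambda_i-\delta_z(Y_i))^2\le\sum_i(\hat\lambda_i-\delta_z(Y_i))^2=:X^*.
\]
The average regret is $EX^*$.

The information about $z_j$ in $n$ observations is at most
\[
\frac1\kappa\sum_y\frac{(\partial q_y^z/\partial z_j)^2}{q_y^z}=1+o(1).
\]
Here we used Lemma~\ref{free}: $q^z\ge q/2$, and $|\partial x^z_y/\partial z_j|\le4^{-y}$ for $y>\ell$ because $x_y^z$ is affine.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes mean squared error for a real parameter from below by the reciprocal of the sum of the sample and prior informations. Set the $i$th observation equal to $y$, and regard $\tilde\lambda_i$ as a function of the others. Apply the inequality to $z_{y+1}$, with the other coordinates of $z$ held fixed. The mean squared error for $\delta_z(y)$ is at least $(1-o(1))\beta_y^2/q_y$. Since $p_{G_z}(y)\ge(1-o(1))q_y/n$, summing over $i$ and $y$ gives
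\[
EX\ge(1-o(1))\sum_{y<\ell}\beta_y^2=(1-o(1))\rho .
\]

\smallskip
\emph{Lower bound for fixed means.} Keep the same random model. Let $G^*$ be the empirical distribution of the means, and let $\cA$ be the event $G^*\in\mathcal N(G,b)$. Since
\[
E\,n\sum_y\frac{(p_{G^*}(y)-p_{G_z}(y))^2}{p_G(y)}\le\sum_y\frac{(h^y/y!)^2}{p_G(y)}\le C,
\]
we have $P(\cA^c)\le C/(bd)$. Also $X\le CA^2d\sum_{y<\ell}N_y/q_y$, so $EX^2\le CA^4d^4$. Therefore $EX1_{\cA^c}=o(d^2)$.

For given means, the total risk of $\delta_z$ is at least $nB(G^*)$. So $P(\cA)$ times the supremum of the compound regret is at least
\[
E\,1_\cA\Bigl(X^*+2\sum_i(\hat\lambda_i-\delta_z(Y_i))(\delta_z(Y_i)-\Lambda_i)\Bigr).
\]
Condition on $z$ and the counts, and let $\omega$ be the conditional probability of $\cA$. The last sum then has mean zero and variance at most $h^2X^*$. The conditional expectation is therefore at least
\[
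\omega X^*-2h\sqrt{\omega X^*}\ge(1-1/d)\,\omega X^*-h^2d .
\]
Its mean is at least $(1-1/d)EX1_\cA-h^2d\ge(1-o(1))\rho$.
\end{proof}

\section{The efficiency of Robbins' estimator}

Robbins' rule is $\hat\delta_R(y)=(y+1)N_{y+1}/N_y$. The next result follows the calculation of Brown, Greenshtein and Ritov (2013), keeping track of the constant and allowing fixed means.

\begin{theorem}\label{rob}
Uniformly over $G\in\cG$, in both formulations,
\[
\Reg(\hat\delta_R)=(1+o(1))\sum_{y<K}(y+1)\delta_G(y).
\]
\end{theorem}

\begin{proof}
For this rule $\cL_y=\kappa_y(\beta_yZ_{y+1}-\delta(y)Z_y)^2$, where $\kappa_y=1(N_y>0)q_y/N_y$. For $y<T$, Chernoff's bound gives $E(\kappa_y-1)^2\le C/q_y\le C/K$. Hence $E\cL_y=\beta_y^2+O(\sqrt K)$.

For $y\ge T$ we have $\cL_y\le4(y+1)^2N_{y+1}^2/(N_y+1)+2h^2N_y$. The frequencies of independent observations are negatively associated (Dubhashi and Ranjan 1998), but the first term involves a decreasing function of $N_y$, so we bound it directly. Expand $N_{y+1}^2$ as a sum over single indices and ordered pairs. Given that one or two specified observations equal $y+1$, $N_y$ is a sum of independent indicators with mean at least $q_y-2$. For any such sum $N$,
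\[
E(N+1)^{-1}=\int_0^1Et^N\,dt\le\min(1,1/EN).
\]
Therefore
\[
E\frac{N_{y+1}^2}{N_y+1}\le C(q_{y+1}+q_{y+1}^2)\min(1,1/q_y).
\]
So $E\cL_y\le Cy\min(1,q_y)+Cq_y$, and these terms sum to $O(K)$ by (\ref{q}).

By (\ref{U}), the second term in (\ref{dec}) is $O(K^{3/2})$. The result follows, since $T\sim K$.
\end{proof}

Let $G\in\cG$ be fixed, and let $h_G$ be the right endpoint of its support. Then $\delta_G(y)\to h_G$, so Robbins' regret is asymptotic to $h_GK^2/2$. If the support is infinite, then $d\to\infty$ and $\rho\sim h_Gd^2/2$. The efficiency of Robbins' estimator is then
\[
\rho/\Reg(\hat\delta_R)\sim(d/K)^2 .
\]
It tends to one if and only if
\[
\log(1/s_k)=o(k\log k).
\]
Sufficiency is immediate from (\ref{def}). Conversely, suppose that $\log(1/s_k)\ge\epsilon k\log k$ for infinitely many $k$. Taking $\log n\sim(2+\epsilon)k\log k$ gives $d\le2k$ while $K\sim(2+\epsilon)k$.

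For the examples we need a lower bound on $s_k$. Suppose that $k+1$ intervals have $\mu$-mass at least $\omega$ each, and are separated by gaps of length at least $t$. Pick in each interval a point where the minimizing polynomial satisfies $P^2\le s_k/\omega$. The divided difference of $P$ at these points equals one, and so
\begin{equation}\label{sk}
s_k\ge\omega\,(t^kk!/2^k)^2 .
\end{equation}

\noindent{\bf Example 2:} Let $G$ be fixed, with a nonzero absolutely continuous part. Take a component with bounded density, cut it into $2k+1$ intervals of equal mass, and keep every other one. Then (\ref{sk}) gives $s_k\ge e^{-O(k)}$, so $d\sim K$. Robbins' estimator and both versions of the NPMLE are efficient.

\medskip
\noindent{\bf Example 1, continued:} Here $n^{-\gamma}e^{-O(k)}\le s_k\le n^{-\gamma}h^{2k}$ for $k\ge1$. So $d\sim(1-2\gamma)K$ for $\gamma<1/2$, and $d$ is bounded for $\gamma\ge1/2$. Moreover $\delta_G(y)\to\lambda_0$ uniformly in $y\le2K$. The statements in the introduction follow.

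\medskip
\noindent{\bf Example 3:} Let $G$ put mass $2^{-j}$ at $j^{-\alpha}$, $j\ge1$, where $\alpha>0$. The polynomial that vanishes at the first $k$ atoms shows that $s_k\le k!^{-2\alpha}$. Applying (\ref{sk}) to the atoms $k,\dots,2k$ gives $s_k\ge e^{-O(k)}k^{-2\alpha k}$. Thus $d\sim K/(1+2\alpha)$. Robbins' estimator has efficiency $(1+2\alpha)^{-2}$, and both versions of the NPMLE are efficient.

\medskip
\noindent{\bf Example 4:} If $G\in\cG$ has $k$ atoms, then $d\le2k$. The NPMLE with fixed finite $H$ has regret $O(k^2)$, however close or light the atoms are. For fixed $k$, and in particular when all the means are equal, the three regrets are $O(1)$ for the confined NPMLE, of order $K^{3/2}$ for the unconfined NPMLE, and of order $K^2$ for Robbins' estimator.

\bigskip
\noindent{\bf Remarks:}
\begin{enumerate}
\item The examples give a precise form to the suggestion of Brown, Greenshtein and Ritov, with one qualification. The unconfined NPMLE misses the bound by an unbounded factor when $d=o(K^{3/4})$. Step 6 shows why: distant atoms fit noise. The divergence of the mixture likelihood ratio over an unbounded parameter range, found by Hartigan (1985), has a similar source.

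\item Knowledge of $h$ matters little. If $H=H_n\to\infty$, then $H_n\ge h$ eventually, and Theorem~\ref{mle} gives efficiency whenever $d/H_n^{3/2}\to\infty$. The sequence $H_n$ may grow as slowly as we like.

\item Since $d\le(1+o(1))K$, the unconfined NPMLE has regret at most $(1+o(1))hK^2/2$ uniformly over $\cG$. By Theorem~\ref{lam} at the uniform distribution on $[a,h]$, no procedure has a smaller maximal regret to first order. The usual NPMLE is thus asymptotically minimax over $\cG$, with no support constraint.

\item We have not determined the exact constant when $d$ is bounded, or the constant in the term $K^{3/2}$. Unbounded priors are not covered. The relative error in Theorem~\ref{mle} tends to zero very slowly, so these results do not rule out the large gains from smoothing that Brown, Greenshtein and Ritov observed at moderate sample sizes.
\end{enumerate}

\section*{References}
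\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.3em}}
\item Brown, L. D., Greenshtein, E. and Ritov, Y. (2013). The Poisson compound decision problem revisited. {\it J. Amer. Statist. Assoc.} {\bf 108}, 741--749.
\item Cannella, N., Teh, A., Han, Y. and Polyanskiy, Y. (2026). Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136.
\item Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. {\it Random Structures Algorithms} {\bf 13}, 99--124.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} {\bf 1}, 59--79.
\item Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. {\it Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer} {\bf 2}, 807--810.
\item Jana, S., Polyanskiy, Y., Teh, A. and Wu, Y. (2023). Empirical Bayes via ERM and Rademacher complexities: the Poisson model. {\it Proc. Conference on Learning Theory}.
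\item Jana, S., Polyanskiy, Y. and Wu, Y. (2022). Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. arXiv:2209.01328.
\item Karlin, S. and Studden, W. J. (1966). {\it Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, New York.
\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\it Ann. Math. Statist.} {\bf 27}, 887--906.
\item Lambert, D. and Tierney, L. (1984). Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. {\it Ann. Statist.} {\bf 12}, 1388--1399.
\item {\it Poisson empirical Bayes via Stein's unbiased risk estimation}. Preprint, arXiv:2612.48985.
\item Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
\item Robbins, H. (1956). An empirical Bayes approach to statistics. {\it Proc. Third Berkeley Symp.} {\bf 1}, 157--163.
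\item Shen, Y. and Wu, Y. (2022). Empirical Bayes estimation: when does $g$-modeling beat $f$-modeling in theory (and in practice)? arXiv:2211.12692.
\item Simar, L. (1976). Maximum likelihood estimation of a compound Poisson process. {\it Ann. Statist.} {\bf 4}, 1200--1209.
\item Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society, Providence.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. {\it Ann. Statist.} {\bf 48}, 1981--2007.
\item Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
\end{list}

\end{document}
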